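# Parametric conformal prediction regions with exact conditional validity and minimal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical prediction regions, such as Student's interval, have exact coverage at every value of the predictors when their model is correct, and no guarantee otherwise. Conformal regions have exact marginal coverage for all exchangeable data, but their conditional coverage is in general only approximate, even under a correct model. We show that one region can have both guarantees, with equality, in finite samples.

First, exact predictive p-values for any model, parametric or not, can be converted into such a *doubly exact* region. The conversion preserves polynomial rates of excess length down to $1/n$. Second, for continuous generalized linear models (GLMs) with canonical link, we give nested regions that are exactly conditionally valid under the model and exactly valid in each of $K$ bins under arbitrary misspecification. With $r$ parameters, their excess length outside the far tails is $O\{(r+K)/n\}$. Third, in the normal linear model we find the doubly exact region of minimax length at every sample size. If the leverages are bounded away from one, it is longer than Student's interval by a factor $1+c/n+o(1/n)$, even when $r$ is proportional to $n$. The constant $c$ is explicit, and no conformal region has a smaller one.

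Exactness matters here: two conservative guarantees that separately cost $O(1/n)$ can jointly cost order $(n\log n)^{-1/2}$.

## 1 Introduction

The conformal method of Vovk et al. (2005) turns any measure of fit into a region $\widehat C$ with
$$\mathbb P\{Y_{n+1}\in\widehat C(X_{n+1})\}\ge 1-\alpha$$
for all exchangeable data. This probability averages over $X_{n+1}$. No useful region has the same guarantee at every predictor value for all distributions (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021).

Eck and Crawford (2019) proposed that users of parametric regression models conformalize their fitted densities. They gave one region based on binning and one based on the probability integral transform. Their aim was to keep the benefits of a correct model while insuring against a wrong one. One benefit is lost, however. Under a correct model, Student's interval and its exponential family analogue (Faulkenberry, 1973) cover with probability exactly $1-\alpha$ for every design and every new predictor value. Conformalization retains this property only in the limit.

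Later work has the same feature. Chernozhukov et al. (2021) and Izbicki et al. (2022) obtain asymptotic conditional validity. Fadnavis (2026) adjusts the scores for leverage, Min et al. (2026) bound the conditional coverage error, and Ohn (2026) finds its minimax rate over Hölder classes. Gibbs et al. (2025) obtain exact coverage over a finite dimensional class of covariate shifts.

The closest earlier work concerns linear regression. Vovk et al. (2009) give exact predictors for the iid model, for the normal linear model, and for data that satisfy *both* assumptions. We need one region that is exact when *either* assumption holds. Burnaev and Vovk (2014) show that the endpoints of conformal and Bayesian ridge intervals differ by $O_P(n^{-1/2})$ in fixed dimension. Hoff (2023) and Tibshirani et al. (2026) characterize the shortest regions under a single validity requirement.

The union of a classical and a conformal region satisfies both coverage inequalities. It stays too wide whenever a misspecified model is too wide, and under a correct model it has excess length of order $n^{-1/2}$. We show that neither overcoverage nor this rate is necessary.

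- Theorem 1 makes any exact model-based method distribution-free, preserving its exactness and its rate.
- Theorem 2 gives an exact version of the binning and transformation ideas of Eck and Crawford for canonical GLMs.
- Theorem 3 solves the minimal length problem in the normal linear model. It shows that a conformal region can be given exact conditional validity at no cost of order $1/n$.

To our knowledge, these are the first regions with both exact guarantees and excess length $O(1/n)$ in regression with unknown coefficients and continuous predictors.

## 2 Background

### 2.1 Notions of finite sample validity in regression

Put $N=n+1$ and fix $0<\alpha\le1/2$. Regions may be randomized. The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent uniform variables on $[0,1]$.

**Definition 1** (marginal and local validity). A region is *marginally valid* if $\mathbb P\{Y_N\in\widehat C(X_N)\}\ge1-\alpha$ whenever $(X_1,Y_1),\dots,(X_N,Y_N)$ are exchangeable. It is *locally valid* for a partition $A_1,\dots,A_K$ if this holds conditionally on $X_N\in A_k$, for each $k$.

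A *model* is any collection of conditional distributions of $Y$ given $X$. The data *follow the model* if, given the design, the outcomes are independent and are drawn from one of its members.

**Definition 2** (conditional validity). A region is *conditionally valid* for a model if $\mathbb P\{Y_N\in\widehat C(x_N)\}\ge1-\alpha$ for every fixed design $x_1,\dots,x_N$ whenever the data follow the model.

Each kind of validity is *exact* if equality always holds. A region that is exactly marginally valid and exactly conditionally valid is *doubly exact*. Such a region tolerates arbitrary covariate shift if the model is right, and arbitrary misspecification if the data are exchangeable.

### 2.2 Minimal length

Let $\nu$ be Lebesgue measure and $p(\cdot|x)$ the true conditional density. Let $t_x^{(a)}$ be the lower $a$-quantile of $p(Y|x)$ given $X=x$. By the Neyman–Pearson lemma, the least expected length of a set with noncoverage probability $a$ at $x$ is the convex function
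$$L_x(a)=\int_a^1\frac{du}{t_x^{(u)}}.$$
The *excess length* of a region at $x$ is its expected length minus $L_x(\alpha)$. We use a standard margin condition, with a constant $B\ge1$.

**Assumption 1.** For all $x$ and all $a<a'$ in $[\alpha/4,7\alpha/4]$,
$$B^{-1}\le t_x^{(a)}\le B,\qquad B^{-1}(a'-a)\le t_x^{(a')}-t_x^{(a)}\le B(a'-a).$$

The minimal length region is then $C_P^{(\alpha)}(x)=\{y:p(y|x)\ge t_x^{(\alpha)}\}$.

## 3 Doubly exact conformal prediction

### 3.1 Arbitrary models

Suppose that for every training size $k\ge k_0$ we have a possibly randomized p-value $\pi_k(x,y)$ for a new pair. Suppose also that it is exactly uniform, for every design, when the data follow the model. Write $C_k^{(a)}(x)=\{y:\pi_k(x,y)>a\}$.

P-values that share a training set are dependent in an unknown way, so their ranks need not be uniform. P-values with disjoint training sets can be ranked, but are then based on little data. We use shared training sets, correct the level by feedback, and keep ranking as a fallback.

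Let $\lambda=(1-\alpha/5)^{1/2}$ and
$$m_j=\lfloor(1-\lambda)\lambda^{j-1}N/(k_0+1)\rfloor.$$
Let $J$ be the last $j$ with $m_j\ge8/\alpha$. If there is none, put $J=m_1=1$. Form $J$ stages. Stage $j$ has $m_j$ cells, each with $k_0$ training slots and one evaluation slot. There are at most $N$ slots in all.

Choose a stage with probabilities
$$w_j=(1-\lambda^2)\lambda^{2j-2}\quad(j<J),\qquad w_J=\lambda^{2J-2}.$$
Place the candidate $(x,y)$ in a uniformly chosen evaluation slot of that stage, and fill the other slots with the data in order. Start from $a_1=\alpha$ and process the stages in turn.

- If $j<J$ and $|a_j-\alpha|\le\alpha/4$, the stage is *pooled*. Each evaluation pair receives a p-value from all $k_0m_j$ training pairs of the stage, and is *missed* if that value is at most $a_j$. With $e_j$ the fraction missed, define $a_{j+1}$ by
$$a_j=(1-\lambda^2)e_j+\lambda^2a_{j+1}.\tag{1}$$
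- Otherwise the stage is *ranked*. Each evaluation pair receives a p-value from its own cell. The $\lfloor a_jm_j+\xi_j\rfloor$ smallest are missed, with ties broken by position. Put $e_j=a_{j+1}=a_j$, so that (1) still holds.

Each p-value uses fresh randomization. Each step changes the level by less than $\alpha/4$, so $a_j\in[\alpha/2,3\alpha/2]$ always. Let $\widehat C_{\rm seq}(x)$ be the set of $y$ for which the candidate is not missed. Up to ties, it is one of the original regions at a data-dependent level.

**Lemma 1.** *The region $\widehat C_{\rm seq}$ is doubly exact for every $n\ge k_0$.*

*Proof.* Under exchangeability, the law of the filled array does not depend on the slot of the test pair. In a ranked stage the fraction missed has mean $e_j$ over $\xi_j$. The noncoverage probability is therefore $\mathbb E\sum_jw_je_j$. By (1) and $e_J=a_J$, the sum telescopes to $a_1=\alpha$ for every data set.

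Now let the data follow the model, and fix the design and the slot. Given the earlier stages, every evaluation pair of stage $j$ is missed with probability $a_j$. In a pooled stage this holds because each p-value is uniform. In a ranked stage it holds because the p-values are independent and uniform. By (1), $(a_j)$ is a martingale. A test pair in stage $j$ is thus missed with probability $\mathbb Ea_j=\alpha$. ∎

**Theorem 1.** *Let the data be iid and follow the model, and let Assumption 1 hold. Suppose that for some $0<\gamma\le1$ and all $x$,*
$$\mathbb E\nu\{C_k^{(a)}(x)\}\le L_x(a)+Bk^{-\gamma}\qquad(k\ge k_0,\ \alpha/2\le a\le3\alpha/2),\tag{2}$$
*and $\mathbb E\nu\{C_{k_0}^{(a)}(x)\}\le B/a$ for all $0<a<1$. Then there is a constant $C=C(\alpha,B,k_0)$ such that, for $n\ge C$,*
$$\sup_x\big[\mathbb E\nu\{\widehat C_{\rm seq}(x)\}-L_x(\alpha)\big]\le Cn^{-\gamma}.$$

**Remarks:**

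1. The proofs of the theorems and propositions are in the Appendix.
2. No structure is required of the model. Exact p-values arise from sufficiency in canonical GLMs and from invariance in location-scale regression. Randomized cyclic permutation tests (Lei and Bickel, 2021) supply them in linear models with an unknown error law.
3. Adjusting the level by past errors is the idea of Gibbs and Candès (2021). In on-line prediction, hard coverage constraints have a cumulative cost that is at least logarithmic (Liu, 2026). No logarithm appears here because the weights $w_j$ decay faster than the stage sizes $m_j$.
4. The conversion trains on a small fraction of the data, so its constant is large. The next two constructions use the structure of the model to avoid this.

### 3.2 Generalized linear models and local validity via binning

Let
$$p_\psi(y|x)=\exp\{\psi'\tau(x,y)-c(\psi,x)\}\,p_0(y|x),\qquad\psi\in\Psi\subseteq\mathbb R^r.$$
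A GLM with canonical link and known dispersion has $\tau(x,y)=xy$. Unknown dispersion adds a coordinate $y^2$, $\log y$ or $1/y$ in the normal, gamma and inverse Gaussian cases.

Eck and Crawford transform the outcomes by a fitted distribution function. Given the design, the transformed values are only approximately exchangeable, because they share an estimate. We instead transform the outcomes one at a time, conditionally on a sufficient statistic, in random order.

Keep the first $n_1=\lfloor N/2\rfloor$ pairs in place. Arrange the others, together with the candidate $(x,y)$, in uniformly random order, and label all pairs by position. Let $T_j=\sum_{i\le j}\tau(X_i,Y_i)$. Let $Q_j$ be the conditional law of $Y_j$ given $T_j$ and the design. By sufficiency it does not depend on $\psi$, and we fix a version of it.

Let $\hat p_j$ be any density estimate that depends only on $T_j$ and the design, such as the maximum likelihood plug-in. For $j>n_1$ put
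$$U_j=Q_j\{\hat p_j<\hat p_j(Y_j)\}+\xi_j\,Q_j\{\hat p_j=\hat p_j(Y_j)\}.$$
Let $m$ count the positions $j>n_1$ whose predictor lies in the bin of $x$. Let $\operatorname{rank}(y)$ be the rank of the candidate's value among these $m$ values of $U_j$, counted from the smallest, with ties broken by position. Define
$$\widehat C_{\rm bin}(x)=\{y:\operatorname{rank}(y)>\alpha m+\xi\}.$$
These regions are nested in $\alpha$.

**Lemma 2.** *The region $\widehat C_{\rm bin}$ is exactly locally valid and exactly conditionally valid.*

*Proof.* Since $\mathbb E\lfloor\alpha m+\xi\rfloor=\alpha m$, it suffices to show that the rank of the test pair is uniform. Under exchangeability, its position is uniform and independent of the arranged sequence. Given also its bin, the position is uniform among the $m$ positions in that bin. This proves local validity.

Under the model, fix the design and the order. The $\sigma$-fields $\mathcal G_j=\sigma\{T_j,(Y_i,\xi_i)_{i>j}\}$ decrease in $j$. Given $\mathcal G_j$, the outcome $Y_j$ has law $Q_j$, so $U_j$ is uniform and independent of $\mathcal G_j$. Each $U_i$ with $i>j$ is $\mathcal G_j$-measurable. Hence the $U_j$ are independent and uniform, and the rank is uniform. ∎

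The independence of the $U_j$ is classical (O'Reilly and Quesenberry, 1973; Vovk et al., 2005). In the normal model it is the independence of recursive residuals (Brown et al., 1975). The distribution-free guarantee comes from ranking them after inserting the test pair at a random position.

To bound the length, let $\mathcal F$ be the family of outcome densities. Choose $\hat p_j\in\mathcal F$ with total variation distance from $Q_j$ within $1/N$ of the infimum.

**Assumption 2.** For every $x$, and every $f\in\mathcal F$ with ${\rm TV}\{f,p(\cdot|x)\}\le1/B$, we have $\|f-p(\cdot|x)\|_\infty\le B\,{\rm TV}\{f,p(\cdot|x)\}$.

Assumptions 1 and 2 hold for normal and inverse Gaussian outcomes, and for gamma outcomes with shape above one, when the true outcome parameters range over a compact set.

Let $I(x)$ be the Fisher information for location of $p(\cdot|x)$. When it is finite, define the leverage
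$$h(x)={\rm Var}(Y|x)\,\inf\Big\{\sum_{i\le n_1}I(X_i)b_i^2:\ \sum_{i\le n_1}b_iX_i=x\Big\}.$$

**Theorem 2.** *Let the data follow the model, and let Assumptions 1 and 2 hold. Let $0<\kappa\le1/(2B)$ and $\Omega_x=\{y:p(y|x)\ge\kappa\}$. Then, with $C=C(\alpha,B)$,*
$$\mathbb E\big[\nu\{\widehat C_{\rm bin}(X_N)\cap\Omega_{X_N}\}-L_{X_N}(\alpha)\big]\le C\varepsilon/\kappa,$$
$$\mathbb P\{Y_N\in\widehat C_{\rm bin}(X_N)\,\triangle\,C_P^{(\alpha)}(X_N)\}\le C\varepsilon^{1/2},$$
*in each of the following cases.*

*(a) The design is fixed, $\tau(x,y)=xy$, $I$ is finite, and $\varepsilon=\min\{1,h(X_N)\}+1/m$.*

*(b) The data are iid, $\tau(x,y)=xy$, $I(x){\rm Var}(Y|x)\le B$ for all $x$, and $\varepsilon=(r+K)/n$.*

*(c) The data are iid from $P$ with $\mathbb E|\tau(X,Y)|^2<\infty$. For some $k$, the law of $T_k$ given the design has a nonzero absolutely continuous part with positive probability. Here $\varepsilon=(C_P+K)/n$, where $C_P$ depends on $P$ and $\tau$.*

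**Remarks:**

1. In (a) and (b) the constant is free of the dimension, and no moment or eigenvalue condition is placed on the predictors. Case (c) covers unknown dispersion in the three families above when the predictors span their space. Indeed, for large $k$ the map from outcomes to $T_k$ then has full rank on an open set.
2. Some truncation such as $\Omega_x$ is needed for unbounded outcomes and a random design. A bin can hold fewer than $1/\alpha$ points, and local validity then forces infinite expected length.
3. Cluster indicators may be used both as predictors and as bins. Lemma 2 holds for all values of the cluster effects, and hence for every distribution of random effects. Applied given the effects, Theorem 2 provides a mixed model extension of the kind anticipated by Eck and Crawford, for prediction in an observed cluster.

### 3.3 Example: minimal length in the normal linear model

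Let $Y_i=x_i'\beta+\sigma\epsilon_i$, with standard normal errors and unknown $(\beta,\sigma)$. Fix a design of $N$ points and rank $r\le N-2$. Write $(h_{ij})$ for its hat matrix, and suppose that every $h_{ii}<1$.

Let $\widehat C_i$ be the region that a method gives for $Y_i$ from the other pairs, taken in random order. Let $C_i^{\rm St}$ be Student's interval for $Y_i$. We measure the method by
$$\mathcal R=\sup_{\beta,\sigma}\frac1N\sum_{i=1}^N\frac{\mathbb E\nu(\widehat C_i)}{\mathbb E\nu(C_i^{\rm St})}.$$
For iid predictors, the average over $i$ is the expectation given the unordered design.

Let $\omega$ be the least squares residual vector scaled to unit length. Let $R_i$ be the $i$th externally studentized residual. It is a function of $\omega$, and has the Student density $g$ with $N-r-1$ degrees of freedom. Put $W_i=1/g(R_i)$. Over functions $0\le\phi_i(\omega)\le1$, consider the problem
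$$\text{minimize }\sum_i\mathbb E(\phi_iW_i)\quad\text{subject to}\quad\sum_i\phi_i(\omega)=(1-\alpha)N\ \text{ for all }\omega,\quad\mathbb E\phi_i=1-\alpha\ \text{ for all }i.\tag{3}$$

Select a solution for each unordered design, labelling repeated design points at random. In the degenerate cases excluded above, or if the residuals vanish, use $\phi_i=1-\alpha$. Let $\widehat C_{\rm opt}(x)$ contain $y$ when $\xi$ is less than the value of $\phi$ assigned to the candidate in the augmented data.

Let $\varphi$ be the standard normal density and $z$ its upper $\alpha/2$ quantile. For standard normal $Z_1,Z_2$ with correlation $\rho$, put $\Gamma(\rho)={\rm Cov}(\mathbb 1\{|Z_1|>z\},\mathbb 1\{|Z_2|>z\})$. With $\rho_{ij}$ the correlation of the $i$th and $j$th residuals, define
$$V=\frac1N\sum_{i,j}\Gamma(\rho_{ij})-\frac{2z^2\varphi(z)^2N}{N-r},\qquad V_0=\alpha(1-\alpha)-2z^2\varphi(z)^2.$$

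**Theorem 3.** *(a) Problem (3) has a solution. The region $\widehat C_{\rm opt}$ is doubly exact and minimizes $\mathcal R$ among all doubly exact regions.*

*(b) Fix $\eta>0$. As $N\to\infty$, uniformly over $r$ and over designs with $\max_ih_{ii}\le1-\eta$,*
$$\mathcal R(\widehat C_{\rm opt})=1+\frac{V}{8\varphi(z)^2N}+o(N^{-1}),\qquad0<V_0\le V\le V_0+\frac{r}{4\eta^2N}.\tag{4}$$
*The infimum of $\mathcal R$ over all marginally valid regions has the same expansion.*

*(c) For such designs and large $N$, there are offsets $c_i$, depending only on the design and $\alpha$, such that $\widehat C_{\rm opt}$ is a randomized conformal region with nonconformity scores $W_i-c_i$.*

**Remarks:**

1. The lower bound in (b) does not require conditional validity. That guarantee is therefore free at order $1/n$.
2. For $\alpha=0.1$ and $r=o(n)$, the factor in (4) is about $1+0.38/n$. The union of Student's interval with the conformal region based on $|R_i|$ has $\mathcal R-1\ge cn^{-1/2}$, as shown at the end of the proof.
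3. Problem (3) is a transport problem between the indices and the residual sphere. The offsets are its dual variables, as in Aurenhammer et al. (1998). They maximize a concave function and do not depend on $y$.

## 4 Limits on doubly valid prediction

Theorem 1 fails if the model-based method is valid but conservative.

**Proposition 1.** *Consider the model $Y|x\sim\mathcal N\{0,\sigma(x)^2\}$, where $0<\sigma(\cdot)\le1$ is arbitrary. Let $P_0$ have $\sigma\equiv1$ and a nonatomic predictor distribution. For large $n$, every region that is both marginally and conditionally valid has average excess length at least $c(n\log n)^{-1/2}$ under $P_0$, where $c=c(\alpha)>0$.*

Under $P_0$, the conditionally valid interval $[-z,z]$ has no excess length. The conformal region based on $|y|$ has excess length $O(1/n)$.

The existence of an exact model-based method is a real restriction. It can fail for a noncanonical link.

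**Proposition 2.** *Let $Y|x\sim\mathcal N(e^{\beta x},1)$, with $\beta$ in an open interval. If $x_1,\dots,x_N$ are linearly independent over the rationals, every exactly conditionally valid region has infinite expected length at that design.*

## 5 Discussion

An analyst with exact model-based p-values need not give up their guarantee in order to gain a distribution-free one. The two can be combined at the original rate in general. In the normal linear model they can be combined at the best constant available to any conformal region.

Several questions remain. We have the sharp constant only for the normal model. We expect that solving (3) conditionally on the sufficient statistic gives it for other GLMs, but we have not proved this. Our lower bounds concern validity under exchangeability, which is a stronger requirement than conservative validity for iid data alone. Finally, the regions are randomized, and their exactness presumes that $Q_j$ or the offsets are computed exactly. We have not studied their numerical performance.

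## Appendix: Mathematical details

The positive constants $c$ and $C$ may change from line to line. They depend only on $\alpha,B,k_0,\eta$.

### Proof of Theorem 1

By Assumption 1, $L_x'$ increases at a rate between $B^{-3}$ and $B^3$ on $[\alpha/4,7\alpha/4]$. Together with convexity, this gives, for $a\in[\alpha/2,3\alpha/2]$ and $e\in[0,1]$,
$$L_x(e)\ge L_x(a)+L_x'(a)(e-a)+c(e-a)^2,\tag{5}$$
$$L_x(a)\le L_x(\alpha)+L_x'(\alpha)(a-\alpha)+C(a-\alpha)^2.\tag{6}$$

Let $e(x)$ be the noncoverage probability of $C_k^{(a)}(x)$ given its training set. Then $\mathbb Ee(x)=a$, and the expected length given the training set is at least $L_x\{e(x)\}$. By (2) and (5), ${\rm Var}\,e(x)\le Ck^{-\gamma}$. By Jensen's inequality, the same bound holds for the variance of $\int e\,dP_X$. A pooled stage of iid pairs therefore satisfies
$${\rm Var}(e_j|a_j)\le m_j^{-1}+Cm_j^{-\gamma}.$$

Since $m_j\ge cN\lambda^j$, we have $m_j^{-\gamma}\le CN^{-\gamma}\lambda^{-j}$. Summing the variances of the martingale increments in (1) gives
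$$v_j:=\mathbb E(a_j-\alpha)^2\le CN^{-\gamma}\lambda^{-j}.$$

Suppose that the test pair is in stage $j$. Then $a_j$ is computed from iid pairs that are independent of that stage. If the stage is pooled, the expected length given $a_j$ is at most $L_x(a_j)+Bm_j^{-\gamma}$.

If it is ranked, the region is $C_{k_0}^{(\hat a)}(x)$ up to a null set. Here $\hat a$ is the $l$th smallest of $m_j-1$ uniforms that are independent of the test cell, and $\lfloor\alpha m_j/2\rfloor\le l<m_j$. Given $l$, we have $\mathbb E(1/\hat a)=(m_j-1)/(l-1)\le4/\alpha$. The expected length is therefore at most $4B/\alpha$.

A stage $j<J$ is ranked with probability at most $16v_j/\alpha^2$. Using (6) and $\mathbb Ea_j=\alpha$, the excess length is at most
$$C\sum_jw_j(v_j+m_j^{-\gamma})+Cw_J\le CN^{-\gamma}\sum_j\lambda^j+Cw_J.$$
Finally, $m_{J+1}<8/\alpha$ gives $w_J\le CN^{-2}$. ∎

### Proof of Theorem 2

Condition on the design and the order. Let $(x,Y)$ be the test pair and $j$ its position. Write $p=p(\cdot|x)$ and $t=t_x^{(\alpha)}$.

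Let $l=\lfloor\alpha m+\xi\rfloor$. Let $\hat a$ be the $l$th smallest of the other $m-1$ values in the bin, with $\hat a=0$ if $l=0$ and $\hat a=1$ if $l=m$. Almost surely, $Y$ is covered exactly when $U_j>\hat a$. Given $l$, the variable $\hat a$ has mean $l/m$ and variance at most $1/(4m)$. Hence $\mathbb E(\hat a-\alpha)^2\le1/m$. Put
$$\delta={\rm TV}(Q_j,p),\qquad\Delta=\delta+|\hat a-\alpha|+1/N.$$
The later $U_i$ are $\mathcal G_j$-measurable, and the earlier ones are jointly independent of $\mathcal G_{j-1}$. So, given $(T_j,\hat a)$, the outcome $Y$ has law $Q_j$.

*Reduction to $\delta$.* Suppose that $\Delta$ is below a small constant $c_0$. Since ${\rm TV}(\hat p_j,p)\le2\delta+1/N$, Assumption 2 gives $\|\hat p_j-p\|_\infty\le2B\Delta$. Let $\hat t$ be an $\hat a$-quantile of $\hat p_j$ under $Q_j$. Almost surely, $Y$ is covered if $\hat p_j(Y)>\hat t$ and missed if $\hat p_j(Y)<\hat t$. For an independent $Y'\sim p$, with everything else held fixed,
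$$\mathbb P\{p(Y')<\hat t-2B\Delta\}\le\alpha+\Delta,\qquad\mathbb P\{p(Y')\le\hat t+2B\Delta\}\ge\alpha-\Delta.$$
Assumption 1 now gives $|\hat t-t|\le3B\Delta$.

Let $E$ be the event $Y\in\widehat C_{\rm bin}(x)\triangle C_P^{(\alpha)}(x)$. When $\Delta\le c_0$, it implies $|p(Y)-t|\le5B\Delta$. This has $Q_j$-probability at most $10B^2\Delta+\delta$. Therefore $\mathbb P(E)\le C\,\mathbb E\Delta$.

Put $u(y)=\mathbb 1\{y\in\Omega_x\}/p(y)$. Since $\kappa\le t/2$, we have $|u-1/t|\le\kappa^{-1}\min(1,|p-t|/t)$. Both regions cover with probability exactly $1-\alpha$. The truncated excess length is thus
$$\mathbb E\Big[\big(\mathbb 1\{Y\in\widehat C_{\rm bin}(x)\}-\mathbb 1\{Y\in C_P^{(\alpha)}(x)\}\big)\{u(Y)-1/t\}\Big]\le\frac C\kappa\,\mathbb E\Delta^2.$$
Since $\mathbb E\Delta^2\le C(\mathbb E\delta^2+1/m)$, it remains to bound $\mathbb E\delta^2$.

*A bound on $\delta$.* Let $H^2$ be one minus the Hellinger affinity, so that ${\rm TV}^2\le2H^2$. The quantity $\mathbb EH^2(Q_j,p)$ equals $H^2$ between the joint law of $(Y,T_j)$ and the product of its marginals. Condition on $Y$ instead of $T_j$, and apply convexity and data processing. With $\mu_v$ the law of $T_{n_1}+v$, this gives
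$$\mathbb E\delta^2\le2\,\mathbb EH^2\big(\mu_0,\mu_{\tau(x,Y)-\tau(x,Y')}\big).\tag{7}$$

(a) We follow the proof of Stam's inequality by Zamir (1998). If $\sum b_iX_i=x$, shifting each $Y_i$ by $b_is$ shifts $T_{n_1}$ by $sx$. A shift by $v$ changes a density with information $I$ by at most $Iv^2/8$ in $H^2$. Also, $H^2$ is subadditive over products. Hence
$$H^2(\mu_0,\mu_{sx})\le\frac{s^2}8\sum_iI(X_i)b_i^2,$$
and (7) gives $\mathbb E\delta^2\le\min\{1,h(x)/2\}$.

(b) Consider the $n_1+1$ exchangeable vectors $X_i/I(X_i)^{1/2}$ from the first $n_1$ pairs and the test pair. The hat value of the last vector is $\tilde h/(1+\tilde h)$, where $\tilde h=h(x)/\{I(x){\rm Var}(Y|x)\}$. Hat values sum to at most $r$, so
$$\mathbb E\min\{1,h(X_N)\}\le2Br/(n_1+1).$$
Given the test bin $A_k$, the count $m-1$ is binomial, and $\mathbb E(1/m)\le1/\{(N-n_1)P_X(A_k)\}$. Averaging over bins gives $\mathbb E(1/m)\le2K/N$.

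(c) We use a standard splitting argument. The convolution of two nonzero bounded subdensities is continuous and nonzero. It therefore dominates a multiple of a smooth bump density with finite Fisher information, which can be taken from a fixed countable family. By countability, one multiple of one bump is dominated by the law of $T_{2k}$ on a set of designs of positive probability.

Divide the first $n_1$ pairs into blocks of size $2k$. Given the design and suitable auxiliary indicators, $T_{n_1}$ is a sum of $M$ independent bump variables and an independent remainder. Unconditionally, $M$ is binomial with mean of order $n$. Spreading a shift $v$ equally over the bumps gives
$$\mathbb EH^2(\mu_0,\mu_v)\le\mathbb P(M=0)+C_P|v|^2\,\mathbb E(M^{-1};M>0)=O\{(1+|v|^2)/n\}.$$
Combine this with (7) and the bound on $\mathbb E(1/m)$. ∎

### Concentration results for studentized residuals

We use the following spherical Brascamp–Lieb inequality, which extends one of Carlen et al. (2004).

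**Lemma 3** (Barthe et al., 2006). *Let $\omega$ be uniform on the unit sphere of a Euclidean space. Let the unit vectors $u_i$ and weights $a_i>0$ satisfy $\sum a_iu_iu_i'={\rm Id}$. Then, for nonnegative functions $f_i$,*
$$\mathbb E\prod_if_i(u_i'\omega)^{a_i/2}\le\prod_i\{\mathbb Ef_i(u_i'\omega)\}^{a_i/2}.$$

Let $u_i$ be the normalized projection of the $i$th coordinate vector on the residual space. Then $R_i$ is a function of $u_i'\omega$, and Lemma 3 applies with $a_i=1-h_{ii}\ge\eta$. Note that $N-r=\sum a_i\ge\eta N$. For bounded $f_i$ we obtain
$$\mathbb E\exp\sum_if_i(R_i)\le\prod_i\big[\mathbb E\exp\{2f_i(R_i)/\eta\}\big]^{\eta/2}.$$
Expanding to second order gives
$${\rm Var}\sum_if_i(R_i)\le\frac2\eta\sum_i{\rm Var}\,f_i(R_i).\tag{8}$$
Moreover, Chernoff bounds for independent variables hold with their exponents multiplied by $\eta/2$. Thus, for events $E_i$ determined by $R_i$, with average probability $\bar p$,
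$$\mathbb P\Big(\Big|\sum\mathbb 1_{E_i}-N\bar p\Big|>v\Big)\le2e^{-\eta v^2/N},\qquad\mathbb P\Big(\sum\mathbb 1_{E_i}\ge aN\Big)\le(e\bar p/a)^{\eta aN/2}.\tag{9}$$

**Lemma 4.** *For $c_1,\dots,c_N\in\mathbb R$, let $D(s)$ be the count $\sum_i\mathbb 1\{W_i>c_i+s\}$ minus its mean. For fixed $a,s_0>0$ and $M\ge0$, uniformly in the $c_i$ and the design,*
$$\int_{|s|\ge M/\sqrt N}\mathbb E\{|D(s)|-aN\min(|s|,s_0)\}_+\,ds\le\zeta(M)+o(1),$$
*where $\zeta$ is finite and $\zeta(M)\to0$ as $M\to\infty$.*

*Proof.* For $|s|\le s_0$, (9) bounds the integrand by $C\sqrt Ne^{-\eta a^2Ns^2}$. Its integral gives $\zeta(M)$. For $|s|>s_0$, the integrand is at most $N\,\mathbb P\{|D(s)|>a'N\}$, where $a'=as_0$.

Let $E_i$ be the less likely of $\{W_i>c_i+s\}$ and its complement. Let $\bar p(s)$ be the average probability of these events. Then $|D(s)|\le\sum\mathbb 1_{E_i}+N\bar p(s)$. Use the second bound in (9) when $\bar p(s)\le a'/(4e)$, and the first otherwise. For large $N$, both cases give
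$$\mathbb P\{|D(s)|>a'N\}\le\{4e\bar p(s)/a'\}^4\big(2^{-\eta a'N/4}+2e^{-\eta a'^2N}\big).$$
Also $\mathbb P(W_i>w)\le w^{-1/2}\int g^{1/2}\le Cw^{-1/2}$. By Jensen's inequality,
$$\int\bar p(s)^4ds\le\int_0^\infty\mathbb P(W_1>w)^4dw\le C.$$
The range $|s|>s_0$ therefore contributes $o(1)$. ∎

### Proof of Theorem 3

*Step 1: reduction to (3).* For any method, let $\phi_i(y_1,\dots,y_N)$ be the probability that $\widehat C_i$ contains $y_i$. Apply Definition 1 to a random permutation of fixed pairs. Marginal validity gives $\sum_i\phi_i\ge(1-\alpha)N$ everywhere, with equality in the exact case. Exact conditional validity gives $\mathbb E\phi_i=1-\alpha$. Conversely, the constraints in (3) make $\widehat C_{\rm opt}$ doubly exact.

The maps $(y_i)\mapsto(\sigma y_i+x_i'\beta)$ form an amenable group with maximal invariant $\omega$. As in the proof of the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), averages of $\phi$ over this group have a weak\* limit point that is almost everywhere a function of $\omega$. The constraints pass to this limit.

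At $(\beta,\sigma)=(0,1)$, each average has relative length at most $\mathcal R$. Relative length is an integral of $\phi$ against nonnegative weights, so it is weak\* lower semicontinuous. We may therefore restrict attention to functions of $\omega$.

The vector $\omega$ is determined by $R_i$ and the direction of the residuals from the fit without pair $i$. That direction is independent of $R_i$ and of the scale estimate $\hat\sigma_{(i)}$ from the same fit. Also $\partial R_i/\partial y_i=(1-h_{ii})^{1/2}/\hat\sigma_{(i)}$. Changing variables from $y_i$ to $R_i$ gives
$$\mathbb E\nu(\widehat C_i)=(1-h_{ii})^{-1/2}\,\mathbb E\hat\sigma_{(i)}\;\mathbb E(\phi_iW_i).$$
With $q$ the upper $\alpha/2$ quantile of $g$, it follows that
$$\mathcal R=\frac1{2qN}\sum_i\mathbb E(\phi_iW_i).$$
The feasible set of (3) is nonempty and weak\* compact, so the minimum is attained. This proves (a).

*Step 2: duality.* The value of (3), as a function of the prescribed vector $(\mathbb E\phi_i)$, is convex and lower semicontinuous. By the Fenchel–Moreau theorem, it equals the supremum over $(c_i)$ of
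$$\mathbb E\min_{\phi}\sum_i\{\phi_i(W_i-c_i)+(1-\alpha)c_i\}=\mathbb E\max_{v\in\mathbb R}G(v).\tag{10}$$
The minimum is over $\phi\in[0,1]^N$ with $\sum\phi_i=(1-\alpha)N$, and
$$G(v)=\sum_i\{(1-\alpha)(c_i+v)-(c_i+v-W_i)_+\}.$$
When all the $c_i$ are equal, (10) is the optimal value under marginal validity alone.

Let $F$ be the distribution function of $W_i$, and let $w=1/g(q)$, so that $F(w)=1-\alpha$. Write $c_i=w+d_i$, and define
$$\Lambda(v)=\int_0^v\{F(w+s)-F(w)\}\,ds,\qquad\Sigma(v)=\sum_i\Lambda(d_i+v).$$
The function $\Lambda$ is convex. As $N\to\infty$, $\Lambda''$ converges uniformly near zero to a continuous function whose value at zero is $b=2\varphi(z)^2/z$. In particular,
$$c\min(|s|,1)\le|\Lambda'(s)|\le C|s|.\tag{11}$$

We have $\mathbb EG(v)=2qN-\Sigma(v)$ and $G'=D-\Sigma'$ almost everywhere, with $D$ as in Lemma 4. Hence (10) equals $2qN+\mathcal E(d)$, where
$$\mathcal E(d)=\mathbb E\sup_v\Big\{\int_0^vD(s)\,ds-\Sigma(v)\Big\}=-\Sigma(0)+\int\mathbb E\big[{\rm sgn}(s)\{D(s)-\Sigma'(s)\}\big]_+ds.\tag{12}$$
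The second equality holds because $G$ is concave. Adding a constant to all the $d_i$ leaves $\mathcal E$ unchanged.

*Step 3: the offsets are bounded.* Center $d$ at a median. Then $\Sigma(v)\ge N\Lambda(v)/2$, so $\Sigma(v)\ge\frac12\min\Sigma+N\Lambda(v)/4$. By (11), (12) and Lemma 4,
$$\mathcal E(d)\le-\tfrac12\min\Sigma+\int\mathbb E\{|D(s)|-N|\Lambda'(s)|/4\}_+\,ds\le-\tfrac12\min\Sigma+C.$$
Since $\mathcal E(0)\ge0$, only those $d$ with $\min\Sigma\le2C$ matter. Recenter such a $d$ so that $\Sigma$ is minimized at zero. By (11),
$$\Sigma'(0)=0,\qquad\sum_id_i^2\le C.\tag{13}$$
This set is compact and $\mathcal E$ is continuous, so the dual supremum is attained. A solution of (3) must then attain the minimum in (10) almost surely. That is, it covers the indices with the smallest $W_i-c_i$. This proves (c).

*Step 4: expansion.* Let $D_0=\sum_i(\mathbb 1\{|R_i|>q\}-\alpha)$. By (8), $\mathbb ED_0^2\le CN$. Fix $0<b_1<b<b_2$. Choose $s_0$ so that, for large $N$, $\Lambda''$ lies in a fixed compact subinterval of $(b_1,b_2)$ on $[-2s_0,2s_0]$.

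Under (13), all but a bounded number of the $d_i$ lie in $[-s_0,s_0]$. Each term of $\Sigma'(s)=\sum_i\{\Lambda'(d_i+s)-\Lambda'(d_i)\}$ has the sign of $s$ or is zero. So, for large $N$,
$${\rm sgn}(s)\Sigma'(s)\ge b_1N\min(|s|,s_0).$$
By Lemma 4, the range $|s|>M/\sqrt N$ contributes at most $\zeta(M)+o(1)$ to the integral in (12).

For $|s|\le M/\sqrt N$, (8), (11) and (13) give
$$\mathbb E\{D(s)-D_0\}^2\le C\sum_i|d_i+s|\le C(1+M)\sqrt N.$$
For fixed $M$, replacing $D(s)$ by $D_0$ on this range changes the integral by $O(N^{-1/4})$. Finally, for $a>0$,
$$\int\{{\rm sgn}(s)D_0-aN|s|\}_+\,ds=\frac{D_0^2}{2aN}.\tag{14}$$
Letting $N\to\infty$ and then $M\to\infty$ gives $\sup_d\mathcal E(d)\le\mathbb ED_0^2/(2b_1N)+o(1)$.

At $d=0$ we have $\Sigma(0)=0$, and $|\Sigma'(s)|\le b_2N|s|$ for $|s|\le s_0$. By (9), the expected contribution of $|s|>M/\sqrt N$ to (14) vanishes uniformly as $M\to\infty$. The same replacement therefore gives $\mathcal E(0)\ge\mathbb ED_0^2/(2b_2N)-o(1)$.

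Let $b_1,b_2\to b$. Since $q\to z$, both optimal risks equal
$$1+\frac{\mathbb ED_0^2}{4zbN^2}+o(N^{-1})=1+\frac{\mathbb ED_0^2/N}{8\varphi(z)^2N}+o(N^{-1}).$$

*Step 5: the variance.* Let $k=N-r$, and let $kS^2$ be a $\chi^2_k$ variable independent of $\omega$. The variables $Z_i=S\sqrt k\,u_i'\omega$ are jointly standard normal with correlations $\rho_{ij}$. Put $\Pi(a)=\mathbb P(\sqrt k\,|u_i'\omega|>a)$. Then
$$\sum_i(\mathbb 1\{|Z_i|>z\}-\alpha)=D_S+N\{\Pi(z/S)-\alpha\},$$
where $D_S$ is centered given $S$. The two terms are uncorrelated, and the left side has variance $\sum_{i,j}\Gamma(\rho_{ij})$.

Given $S$, the events $\{|Z_i|>z\}$ and $\{|R_i|>q\}$ are nested. So (8) gives
$$\mathbb E(D_S-D_0)^2\le CN\,\mathbb E|\Pi(z/S)-\alpha|=o(N).$$
The density of $\sqrt k\,u_i'\omega$ converges locally uniformly to $\varphi$. The delta method yields $k\,{\rm Var}\,\Pi(z/S)\to2z^2\varphi(z)^2$, with uniform integrability supplied by $|\Pi(z/S)-\Pi(z)|\le C|S-1|$. Hence $\mathbb ED_0^2/N=V+o(1)$.

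The Hermite expansion gives $\Gamma(\rho)=\sum_{l\ge1}\gamma_l\rho^{2l}$, where
$$\gamma_l\ge0,\qquad\sum_l\gamma_l=\alpha(1-\alpha),\qquad\gamma_1=2z^2\varphi(z)^2.$$
An indicator is not a quadratic polynomial, so $V_0=\sum_{l\ge2}\gamma_l>0$. The matrix $(\rho_{ij})$ has trace $N$ and rank $k$, so $\sum\rho_{ij}^2\ge N^2/k$. Keeping only the diagonal terms for $l\ge2$ gives $V\ge V_0$. Also $\Gamma(\rho)\le\rho^2/4$ and $\sum_{i\ne j}\rho_{ij}^2\le\eta^{-2}\sum_{i,j}h_{ij}^2=r/\eta^2$. This gives the upper bound on $V$ and proves (b). ∎

For Remark 2 after the theorem, the union covers $(D_0)_+$ more indices than Student's intervals do, and each has $W_i\ge w$. The variable $D_0/\sqrt N$ is centered and sub-Gaussian, with variance at least $V_0-o(1)$. Hence $\mathbb E(D_0)_+\ge c\sqrt N$.

### Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition on the unordered design, whose points are distinct. Define $\phi_i$ as in Step 1 above, and take expectations under $P_0$. Put
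$$\phi_i^*=\mathbb 1\{|Y_i|\le z\},\qquad S=N^{-1}\sum_i\phi_i-(1-\alpha).$$
Marginal validity gives $0\le S\le1$. The average excess length is
$$\mathcal E=\frac{\mathbb ES}{\varphi(z)}+\frac1N\sum_i\mathbb E\Big\{|\phi_i-\phi_i^*|\,\Big|\frac1{\varphi(Y_i)}-\frac1{\varphi(z)}\Big|\Big\}.$$
We may suppose that $\mathcal E\le N^{-1/2}$. Then $N^{-1}\sum_i\mathbb E|\phi_i-\phi_i^*|=o(1)$, uniformly.

Let $u=(N\log N)^{-1/2}$. Let $\ell_i=(1+u)^{1/2}e^{-uY_i^2/2}$ be the likelihood ratio for variance $1/(1+u)$. For $k\ge1$,
$$\mathbb E\ell_i^k=(1+u)^{k/2}(1+ku)^{-1/2}\le e^{k^2u^2/4}.$$
Write $\ell=\prod_j\ell_j$ and $\ell_{-i}=\ell/\ell_i$. The model contains a member with variance one at $x_i$ and $1/(1+u)$ elsewhere, so $\mathbb E(\phi_i\ell_{-i})\ge1-\alpha$. Therefore
$$\mathbb E(S\ell)\ge\frac1N\sum_i\mathbb E\{\phi_i\ell_{-i}(\ell_i-1)\}.$$
With $\phi_i^*$ in place of $\phi_i$, the right side is at least $cu$. By the Cauchy–Schwarz inequality, the replacement changes it by $o(u)$.

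Hölder's inequality with $k=\log N$ now gives
$$cu\le\mathbb E(S\ell)\le e^{1/4}(\mathbb ES)^{1-1/k}.$$
Since $u^{1/(k-1)}$ is bounded away from zero, $\mathbb ES\ge cu$. ∎

*Proof of Proposition 2.* Let $\phi(y_1,\dots,y_N)$ be the probability that $y_N$ is covered. The function
$$\Phi(\mu)=\int\phi(y)\prod_i\varphi(y_i-\mu_i)\,dy$$
is entire on $\mathbb C^N$. By analytic continuation, $\Phi(e^{\beta x_1},\dots,e^{\beta x_N})=1-\alpha$ for all complex $\beta$. For imaginary $\beta$, these arguments are dense in the unit torus, by Kronecker's theorem. Cauchy's formula then shows that $\Phi$ is constant. The normal location family is complete, so $\phi=1-\alpha$ almost everywhere. Integrating over $y_N$ gives infinite expected length. ∎
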